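# Switching sets in parabolic bottleneck problems and boundary observability above the critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary control of the heat equation on a $C^{1,1}$ domain in $\mathbb R^N$ is considered, with a terminal objective, a control cost $\nu\ge0$, and the constraint $0\le u\le c+\gamma y$. Here $c>0$, and $\gamma$ and the initial state are nonnegative. The adjoint state solves a heat equation whose Robin coefficient is only bounded and measurable. We show that the parabolic dimension $N$, one less than that of the lateral boundary, is critical for all such equations. The final state is observable from every Borel subset of the lateral boundary of dimension larger than $N$, but not from every subset of dimension $N$. Away from the initial time, the boundary zero set of a nontrivial solution has finite $N$-dimensional upper Minkowski content. If the optimal state misses the target, the spatial perimeter of the set $\{u=0\}$ is therefore integrable up to any time before the final one. For $\nu=0$ the optimal control is then unique and attains one of its two bounds almost everywhere.

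**Key words.** Optimal control, mixed control-state constraint, active set, bang-bang principle, boundary observability, propagation of smallness.

**AMS subject classifications.** 49K20, 49K30, 93B07, 35B60

**1. Introduction.** This paper is concerned with the active sets of the problem to minimize

$$J(y,u)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Sigma)}^2\tag{1.1}$$

subject to

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_ny=u\ \text{ on }\Sigma,\qquad y(0)=y_0\tag{1.2}$$

and the bottleneck constraints

$$0\le u\le c+\gamma y\quad\text{a.e. on }\Sigma.\tag{1.3}$$

Here $\Gamma=\partial\Omega$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The standing assumptions are listed at the end of this section.

For $\nu>0$, Rösch and Wachsmuth [21] solve this problem by a semi-smooth Newton method that iterates on the active sets. We ask what these sets look like. In related problems their good behavior is usually assumed. One requires that the mesh cells meeting the boundary of an active set have total measure $O(h)$, as in [17], or that the adjoint state satisfies $|\{|p|\le\varepsilon\}|\le C\varepsilon^\kappa$, as in [24]. For $\nu=0$, the generalized bang-bang principle, which goes back to Tröltzsch [22], depends on the size of $\{p=0\}$.

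Without the mixed constraint one can use analyticity in time, see [8, 23] for one space dimension. Here this tool is lost. However, the projection formula of [21] shows that the time-reversed adjoint state solves

$$z_t-\Delta z=0\ \text{ in }Q,\qquad \partial_nz=Vz\ \text{ on }\Sigma,\qquad V\in L^\infty(\Sigma).\tag{1.4}$$

Rough Robin coefficients of this kind also occur in each Newton step [21, (3.17)].

In the parabolic metric, $\Sigma$ has dimension $N+1$. We prove the following results.

- If $z\not\equiv0$ solves (1.4) and $t_1>0$, the zeros of $z$ on $\Gamma\times[t_1,T]$ can be covered by $C\rho^{-N}$ balls of radius $\rho$. An almost equally strong bound, with explicit dependence on the decay of $z$, holds for sublevel sets (Theorem 5.1).
- If a Borel set $E\subset\Sigma$ has parabolic Hausdorff dimension larger than $N$, then $\|z(T)\|_\infty\le C\sup_E|z|$ for all solutions (Theorem 5.2). The threshold $N$ is sharp for every $\Omega$ and $V$.
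- If the optimal state misses $y_d$, both assumptions quoted above hold for the constraint $u\ge0$ on $\Gamma\times(0,T')$, for every $T'<T$. For $\nu=0$ this gives uniqueness, the generalized bang-bang principle and a regularization rate (Theorem 5.3).

Observability from boundary sets of positive measure was proved by Apraiz, Escauriaza, Wang and Zhang [1] for the Dirichlet problem near an analytic part of the boundary. Chen, Liu and Liu [7] treat $W^{2,\infty}$ manifolds through spectral inequalities. For interior observation we refer to Burq and Moyano [5] and, with bounded space-time potentials, to Wang and Zhang [25]. On a flat boundary, (1.4) is a fractional heat equation. There, Audrito and Terracini [2] bound the dimension of the zero set for $V=0$, and Banerjee and Garofalo [3] prove uniqueness from sets of positive measure for regular $V$.

A subset of $\Sigma$ of dimension $N$ has codimension two in $\bar Q$. Theorem 5.2 is thus a parabolic boundary counterpart of a conjecture of Logunov and Malinnikova [16] on the propagation of smallness for gradients. They reach codimension slightly above one for elliptic equations. Foster and Gallegos [10] reach every codimension below two for harmonic functions.

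We use a version of Poon's frequency function [19], see also [9]. The counting of scales follows Cheeger, Naber and Valtorta [6]. For bounded frequencies we adapt the method of Naber and Valtorta [18], which Huang and Jiang [13] carried over to parabolic nodal sets. The comparison of growth about different centers comes from Logunov [15]. The main new step is Lemma 4.1: boundary points with the same large, nearly constant frequency satisfy an approximate exterior ball condition, uniformly in the frequency.

Section 2 derives the optimality system and removes the Robin coefficient. Section 3 introduces the frequency, and Section 4 contains the covering arguments. The main results and their sharpness are the subject of Section 5.

**Assumptions.** The set $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set of class $C^{1,1}$. We assume $\nu\ge0$, $c,\gamma\in C(\bar\Sigma)$ and $y_0,y_d\in C(\bar\Omega)$, with $c>0$, $\gamma\ge0$ and $y_0\ge0$.

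Points of space-time are written $X=(x,t)$. Balls $B(X,\rho)$ and dimensions refer to the metric given by $\|(x,t)\|=\max(|x|,|t|^{1/2})$. The least number of balls of radius $\rho$ covering $E$ is $\mathcal N(E,\rho)$. For functions, $\|\cdot\|$ is the $L^2$ norm. Constants $C$ depend on $\Omega$, $T$ and a bound for $\|V\|_\infty$. Further dependencies are indicated in the statements.

**2. The optimality system.** We use the standard theory of linear Robin problems with bounded coefficients [14, 20]. Weak solutions exist, are unique, and obey the comparison principle. For bounded boundary data they are continuous on $\bar\Omega\times(0,T]$, and on $\bar Q$ if the initial value is continuous.

By comparison, every admissible state is nonnegative and lies below the solution with $\partial_ny=c+\gamma y$. Hence the admissible controls form a nonempty, closed, convex set that is bounded in $L^\infty(\Sigma)$. An optimal pair $(\bar y,\bar u)$ therefore exists for every $\nu\ge0$.

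The next statement is essentially contained in [4, 21]. We give a short proof that includes $\nu=0$.

THEOREM 2.1. *Let $p$ solve*

$$-p_t-\Delta p=0,\qquad \partial_np=-\gamma\mu_2,\qquad p(T)=\bar y(T)-y_d,$$

*where $\mu_2=\max(0,-p-\nu\bar u)$, and let $\mu_1=\max(0,p+\nu\bar u)$. Then*

$$\mu_1\bar u=0,\qquad \mu_2(c+\gamma\bar y-\bar u)=0\quad\text{a.e. on }\Sigma.\tag{2.1}$$

*Moreover, $z(t)=p(T-t)$ solves (1.4) with $0\le V\le\|\gamma\|_\infty$.*

*Proof.* The boundary nonlinearity is Lipschitz, so $p$ exists and is unique. The control $\bar u$ minimizes $\ell(u)=(\bar y(T)-y_d,y(T))+\nu(\bar u,u)$ over the admissible set. Integration by parts gives

$$\ell(u)=(p(0),y_0)-\int_\Sigma c\mu_2+\int_\Sigma\big[\mu_1u+\mu_2(c+\gamma y-u)\big].\tag{2.2}$$

The last integral is nonnegative. It vanishes for the feedback $u=\chi_{\{\mu_2>0\}}(c+\gamma y)$, which is admissible because its state is nonnegative. So it vanishes for $\bar u$, which is (2.1). Finally, $0\le\mu_2\le\max(0,-p)$ shows that $-\gamma\mu_2$ is $p$ times a function with values in $[0,\|\gamma\|_\infty]$. $\square$

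From now on $V\in L^\infty(\Sigma)$ is arbitrary, and $z$ solves (1.4) with $z(0)\in L^2(\Omega)\setminus\{0\}$. We extend $V$ by zero and continue $z$ up to time $T+2$.

LEMMA 2.2. *We have $z(t)\ne0$ for all $t$.*

*Proof.* Let $A=-\Delta$ with Neumann conditions. For $\alpha\ge1$ put $B=(A-\alpha)(A+\alpha)^{-1}$ and $\|v\|_\alpha^2=\|\nabla v\|^2+\alpha\|v\|^2$. The spectral theorem gives

$$-2\alpha\,\partial_\alpha B=I-B^2,\qquad \|z\|_\alpha^2\le\|Bz\|_\alpha^2+4\alpha\|z\|^2.$$

With $\alpha=\alpha_0e^{\kappa t}$, the function $b=(Bz,z)$ satisfies

$$\tfrac12b'+\alpha b=-\|Bz\|_\alpha^2+\int_\Gamma Vz\,Bz-\tfrac\kappa4\big(\|z\|^2-\|Bz\|^2\big).$$

By the trace inequality, the boundary term is at most $C\alpha^{-1/2}\|z\|_\alpha\|Bz\|_\alpha$. For large $\alpha$ this is at most $\frac12\|Bz\|_\alpha^2+C_0\|z\|^2$. Take $\kappa=4C_0$ and $\alpha_0$ large. Then $b'+2\alpha b\le0$. Also $b(0)<0$, since $B\to-I$ strongly as $\alpha\to\infty$. Thus $b$ stays negative. $\square$

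Next we divide by a positive solution, as in Doob's transform.

LEMMA 2.3. *Let $h$ solve (1.4) with $h(0)=1$. Then $C^{-1}\le h\le C$. The quotient $w=z/h$ satisfies $\partial_nw=0$ and*

$$w_t-\Delta w=W\cdot\nabla w,\qquad \sup_t\|W(t)\|_{L^{2N}}\le C,\tag{2.3}$$

*where $W=2\nabla h/h$. Away from $t=0$ it belongs to $H^1(L^2)\cap L^2(H^2)$.*

*Proof.* Choose a smooth $\phi$ with $\partial_n\phi\ge\|V\|_\infty$. Comparison with $e^{\pm(\phi+Ct+C)}$ bounds $h$ from both sides.

For $1<s<\infty$, the Neumann semigroup on $L^s(\Omega)$ is analytic and its generator has domain in $W^{2,s}$, see [11, Chapter 2] for the elliptic estimate. So it maps $L^s$ to $W^{1,s}$ with norm at most $Ct^{-1/2}$. By the multiplicative trace inequality it maps $L^{s'}(\Omega)$ to $L^{s'}(\Gamma)$ with norm at most $Ct^{-1/(2s')}$. By duality and composition, it maps boundary sources in $L^s(\Gamma)$ to $W^{1,s}(\Omega)$ with norm at most $Ct^{-1+1/(2s)}$.

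This bound is integrable. Duhamel's formula with $s=2N$ therefore bounds $\nabla h(t)$ in $L^{2N}$, and also $\nabla z(t)$ away from $t=0$.

Test the equation for $z$ with $\varphi/h$ and the equation for $h$ with $\varphi z/h^2$, and subtract. The boundary terms cancel, and the weak form of (2.3) remains. Its right-hand side is locally bounded in time with values in $L^N\subset L^2$. Maximal regularity gives the last claim. $\square$

Let $M$ be the closed connected manifold obtained by gluing two copies of $\bar\Omega$ along $\Gamma$. By [5, Section 3], $M$ has a $W^{2,\infty}$ atlas in which the metric $g$ is Lipschitz. Near $\Gamma$, the charts can be chosen so that exchanging the copies changes the sign of the last coordinate.

The even extension of $w$ solves (2.3) on $M$, with $W$ reflected. Since $2N>N$, the local boundedness and Hölder estimates of [14, Chapter III] apply, uniformly on small cylinders. By the maximum principle, $\|w(t)\|_\infty$ is nonincreasing. The Hölder and Gagliardo–Nirenberg inequalities give

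$$\big\||W|\,\varphi\big\|^2\le C\|\varphi\|\,\|\varphi\|_{H^1}.\tag{2.4}$$

**3. The frequency function.** Assign to each $x\in M$ a chart of a fixed finite atlas that contains a ball of fixed radius about $x$. For $x\in\Gamma$ take a symmetric chart. We call $\xi=g(x)^{1/2}(\,\cdot-x)$ the *coordinates at $x$*. In them $g=I+O(|\xi|)$, and for $x\in\Gamma$ the function $w$ is even in $\xi_N$.

Let $\zeta$ be smooth, concave and nondecreasing, equal to the identity near zero, and constant beyond a sufficiently small number. Put $q=q_x=\zeta(|\xi|^2)$, extended by a constant. With $d=\operatorname{dist}(x,\cdot)$, we have $C^{-1}d^2\le q\le Cd^2$ and

$$|\nabla q|^2\le5q,\qquad |\nabla^2q-2g|\le Cd,\qquad \big||\nabla q|^2-4q\big|\le Cd^3.\tag{3.1}$$

Hence $U=q/8-|\nabla q|^2/64$ satisfies

$$\tfrac3{64}q\le U\le\tfrac18q,\qquad|\nabla U|\le Cd,\qquad|\nabla q\cdot\nabla U-4U|\le Cd^3.\tag{3.2}$$

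Let $X=(x,t)$. Radii are always understood to satisfy $r\le1$ and $r^2<t$. For a function $v$ put $f=e^{-q/(8r^2)}v(t-r^2)$ and

$$H_v(X,r)=\|f\|,\qquad F_v(X,r)=1+\frac1{\|f\|^2}\int_M\big(r^2|\nabla f|^2+r^{-2}Uf^2\big).$$

The index is omitted for $v=w$, and $F^*(X,r)=\sup_{r'\le r}F(X,r')$. From the definition,

$$\int_Me^{-q/(4r^2)}\big(r^2|\nabla w|^2+r^{-2}qw^2\big)(t-r^2)\le CFH^2.\tag{3.3}$$

In particular, at least half of $H^2$ comes from the set $\{d\le Cr\sqrt F\}$.

LEMMA 3.1. *Let $v\in H^1(L^2)\cap L^2(H^2)$ solve $v_t-\Delta v-W\cdot\nabla v=\Phi$, and let $\vartheta\in\{0,1\}$. Suppose that, on an interval of radii, $H_v>0$ and $\|e^{-q/(8r^2)}\Phi(t-r^2)\|\le\vartheta r^{-2}H_v$. Then, almost everywhere on that interval,*

$$r\partial_rF_v\ge-C\big(rF_v^{3/2}+\vartheta\big),\tag{3.4}$$

$$|r\partial_r\log H_v-2F_v+2|\le C\big(r^{1/2}F_v^{3/4}+\vartheta\big).\tag{3.5}$$

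*In particular,*

$$F(X,r')^{-1/2}\ge F(X,r)^{-1/2}-Cr\qquad\text{for }r'\le r.\tag{3.6}$$

*Proof.* Put $\sigma=r^2$. A prime denotes the derivative in the time $t-\sigma$, so that $r\partial_r=-2\sigma(\cdot)'$. Let $S=-\Delta+\sigma^{-2}U$ and $G=\nabla f+f\nabla q/(8\sigma)$. Then

$$f'=-Sf+\frac{\nabla q\cdot\nabla f}{4\sigma}+\frac{\Delta q}{8\sigma}f+W\cdot G+e^{-q/(8\sigma)}\Phi.\tag{3.7}$$

Let $\lambda=(Sf,f)/\|f\|^2$, $D=(S-\lambda)f$ and $m=F_v/\sigma=\lambda+1/\sigma$. At the time considered we normalize $\|f\|=1$. Then

$$\|\nabla f\|+\sigma^{-1}\|df\|+\|G\|\le C\sqrt m.$$

Expand $\|Sf\|^2$, integrate the mixed term by parts, and use $|\nabla U|\le C\sqrt U$. Together with the elliptic $H^2$ estimate this gives

$$\|f\|_{H^2}+\sigma^{-1}\|d\nabla f\|+\sigma^{-2}\|d^2f\|+\|G\|_{H^1}\le C(\|D\|+m).$$

The second and third terms on the right of (3.7) form an antisymmetric operator. Testing (3.7) with $f$ and using (2.4) gives $|(\log H_v)'+\lambda|\le Cm^{3/4}+\vartheta/\sigma$. This is (3.5).

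Since $(D,f)=0$, we also have

$$\lambda'=\frac2{\sigma^3}\int Uf^2-2\|D\|^2+\frac1{2\sigma}(D,\nabla q\cdot\nabla f)+2(D,b),$$

where $b=(\Delta q-2N)f/(8\sigma)+W\cdot G+e^{-q/(8\sigma)}\Phi$. By (2.4),

$$\|b\|^2\le C\sqrt m\,(\|D\|+m)+C\vartheta\sigma^{-2}.$$

Integration by parts yields

$$(D,\nabla q\cdot\nabla f)=\int\nabla^2q(\nabla f,\nabla f)-\frac12\int\Delta q\Big(|\nabla f|^2+\frac U{\sigma^2}f^2-\lambda f^2\Big)-\frac1{2\sigma^2}\int\nabla q\cdot\nabla U\,f^2.$$

By (3.1) and (3.2), this equals $2\|\nabla f\|^2-2\sigma^{-2}\int Uf^2$ up to an error of at most

$$C\int d\,\big(|\nabla f|^2+\sigma^{-2}d^2f^2+\lambda f^2\big)\le C\sigma\sqrt m\,(\|D\|+m).$$

The main terms in $\lambda'$ add up to $\lambda/\sigma$. Therefore

$$F_v'=\sigma\lambda'-\lambda\le\sigma\big[-\|D\|^2+C\sqrt m\,(\|D\|+m)\big]+C\vartheta/\sigma\le C\sigma m^{3/2}+C\vartheta/\sigma.$$

This is (3.4). For $\vartheta=0$ it reads $\partial_rF^{-1/2}\le C$, which gives (3.6). $\square$

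LEMMA 3.2. *For $-r^2/2\le s-t\le r^2/4$ we have*

$$|w(\cdot,s)|\le Cr^{-N/2}H(X,r)\,e^{Cq_x/r^2}.$$

*Proof.* Put $\psi=-q/(6(t+r^2/3-s))$, which equals $-q/(8r^2)$ at $s=t-r^2$. By (3.1), $\psi_s+|\nabla\psi|^2\le-\frac15|\nabla\psi|^2$. For $f=e^\psi w$ we obtain, using (2.4),

$$\frac12\frac d{ds}\|f\|^2\le-\|\nabla f\|^2-\frac15\|f\nabla\psi\|^2+\int fW\cdot(\nabla f-f\nabla\psi)\le C\|f\|^2.$$

Thus $\|f(s)\|\le CH(X,r)$ for $t-r^2\le s\le t+r^2/4$. Local boundedness on cylinders of radius comparable to $r$ finishes the proof. $\square$

The following lemma provides the starting point for the covering arguments.

LEMMA 3.3. *Let $L\ge2$ and $1/L<t\le T$. Suppose that $\|w(t-1/L)\|_\infty\le1$ and $\|w(t)\|_\infty\ge e^{-L}$. Then, for all $x\in M$, $X=(x,t)$ and $\rho\le(CL)^{-1}$,*

$$F^*(X,\rho)\le CL,\qquad\sup_{B(X,\rho)}|w|\ge\rho^{CL}.$$

*Proof.* Write $\bar H=r^{-N/2}H$. Let $\delta$ be small and $r=\delta/\sqrt L$. Suppose first that $|w(t)|\ge e^{-L}$ at some point within distance $\delta$ of $x$. Let $X'=(x,t')$ with $t\le t'\le t+r^2/2$.

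Lemma 3.2 gives $\bar H(X',r)\ge e^{-CL}$, while $\bar H(X',2r)\le C$. By (3.5), $F\le CL$ at some radius in $[r,2r]$, with $C$ independent of $\delta$. Fix $\delta$ so small that (3.6) yields $F^*(X',r)\le CL$. Then (3.5) gives

$$\bar H(X',\theta r)\ge(\theta/2)^{CL},\qquad0<\theta\le1.\tag{3.8}$$

Take $t'=t+\theta^2r^2$, so that $\bar H(X',\theta r)$ is computed at time $t$. The set $\{d\ge\delta/2\}$ contributes at most $Ce^{-L/(C\theta^2)}$. For a small fixed $\theta$, we conclude that $|w(t)|\ge e^{-CL}$ at some point within distance $\delta/2$ of $x$.

So our extra hypothesis, with $CL$ in place of $L$, holds for all centers within distance $\delta/2$ of $x$. It holds initially at a maximum point of $|w(t)|$. After a bounded number of steps it holds on all of $M$.

Now take $t'=t$. The bound for $F^*$ follows, and (3.8) gives $\bar H(X,\rho^2)\ge\rho^{CL}$. The set $\{d\ge\rho\}$ contributes at most $Ce^{-1/(C\rho^2)}$ to this quantity. That is negligible if $\rho L$ is small, which proves the second bound. $\square$

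**4. Covering estimates.** In this section, the points to be covered lie in $\Gamma\times(0,T]$.

**4.1. Large frequencies.** An *$(r,L)$-box* is the product of a ball of radius $r\sqrt L$ in $\Gamma$ and a time interval of length $r^2$. Given $\eta>0$, we call $X$ *pinched at $(r,L)$* if

$$|F(X,r')-L|\le\eta L\qquad\text{for }\eta r\le r'\le r/\eta.$$

LEMMA 4.1. *There is a constant $C_1$ such that for every sufficiently small $\delta>0$ there is $\eta>0$ with the following property. If $L\ge\eta^{-4}$ and $r\sqrt L\le\eta^2$, then the points of an $(r,L)$-box that are pinched at $(r,L)$ can be covered by $C_1\delta^{-N}$ boxes of type $(\delta r,L)$.*

*Proof.* Constants in this proof do not depend on $\delta$. The symbol $o(\cdot)$ refers to $\eta\to0$ with $\delta$ fixed, uniformly in everything else. By (3.5), a pinched point satisfies

$$r'\partial_{r'}\log H(X,r')=2L+O(\eta L),\qquad \eta r\le r'\le r/\eta.\tag{4.1}$$

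*Step 1: a common normalization.* Let $X$ and $X'$ be pinched points of the box. Put $R=r/(2\eta)$ and $R'^2=R^2+t'-t$. Then $H(X,R)$ and $H(X',R')$ are computed at the same time.

Half of $H(X,R)^2$ comes from a ball about $x$ of radius $CR\sqrt L\le C\eta$. On this ball $|q_x/R^2-q_{x'}/R'^2|\le C\eta L$. So $H(X',R')\ge e^{-o(L)}H(X,R)$, and the converse holds in the same way. Since $\eta\log\eta\to0$, (4.1) shows that after multiplying $w$ by a constant,

$$\log H(X,\sqrt\sigma\,r)=L\log\sigma+o(L),\qquad\tfrac18\le\sigma\le8,$$

for all pinched points of the box simultaneously.

Use the coordinates at the center of the box. From now on, measure lengths in units of $r\sqrt L$ and times in units of $r^2$. Put

$$\phi_X(\xi,s)=\log(t-s)+\frac{|\xi-x|^2}{8(t-s)},\qquad I_X(D,s)=\int_De^{-2L\phi_X}\big(w^2+r^2|\nabla w|^2\big)(\cdot,s).$$

The volume and the gradient are still those of $M$. By (3.3), for pinched $X$ and for $D$ in a fixed bounded set,

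$$I_X(D,s)\le e^{o(L)},\qquad\tfrac18\le t-s\le8.\tag{4.2}$$

*Step 2: the mass is not confined to the normal line.* Let $X$ be pinched and $\frac14\le\sigma\le4$. Fix a constant $K\ge8$ such that half of $H(X,\sqrt\sigma r)^2$ comes from $\{|\xi-x|\le K\}$. Let $\beta=1/40$, and let $B_\sigma^\pm$ be the balls of radius $\beta$ about $x\pm\sqrt{8\sigma}\,e_N$. Put

$$D_\sigma=\{|\xi-x|\le K\}\setminus(B^+_\sigma\cup B_\sigma^-).$$

We claim that

$$I_X(D_\sigma,t-\sigma)\ge e^{-\delta^2L}\quad\text{for some }\sigma\in[\tfrac14,4].\tag{4.3}$$

Suppose not, and translate so that $x=0$. Since $w$ is even, the integral of $e^{-2L\phi_X}w^2$ over $B_\sigma^+$ is then $e^{o(L)}$ for every $\sigma$.

Fix a smooth cutoff $0\le\chi\le1$ supported in $\{\xi_N>0,\ |\xi|<7\}$ and equal to one on $\{\xi_N\ge1,\ |\xi|\le6\}$. The latter set contains every $B_\sigma^+$. We consider $v=\chi w$ and the center $X^*=(-ae_N,t)$, where $a=\delta^2/8\le\beta$. At time $t-\sigma$,

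$$\phi_{X^*}-\phi_X=\frac{a\xi_N}{4\sigma}+\frac{a^2}{8\sigma}.$$

This is nonnegative on the support of $\chi$. On $B_\sigma^+$ it differs from $a/\sqrt{2\sigma}$ by at most $2a\beta$, so it is less than $\delta^2/4$ there. The contribution of $D_\sigma$ is therefore negligible, and

$$\Big|\frac1L\log H_v(X^*,\sqrt\sigma\,r)-\log\sigma+\frac a{\sqrt{2\sigma}}\Big|\le2a\beta+o(1).\tag{4.4}$$

The source of $v$ is $\Phi=-2\nabla\chi\cdot\nabla w-(\Delta\chi+W\cdot\nabla\chi)w$, which is supported in $D_\sigma$. By (2.4) and the failure of (4.3), its weighted norm is at most $r^{-2}e^{-\delta^2L/4+o(L)}H_v$. So Lemma 3.1 applies on $[r/2,2r]$ with $\vartheta=1$.

Evaluate (4.4) at $\sigma=\frac14,1,4$. The increments of $\log H_v$ over $[r/2,r]$ and $[r,2r]$ both lie between $L$ and $2L$. The first exceeds the second by at least

$$\big(2^{-3/2}-8\beta\big)aL-o(L)\ge aL/8.$$

By (3.5), there are radii $r_1<r_2$ in $[r/2,2r]$ with $F_v(r_2)\le2L$ and $F_v(r_1)\ge F_v(r_2)+aL/20$. But (3.4) gives $r'\partial_{r'}F_v\ge-o(L)$ wherever $F_v\le3L$. This contradiction proves (4.3).

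*Step 3: an exterior ball.* Cover $D_\sigma$ by $C\delta^{-2N}$ balls of radius $\delta^2$ centered in $D_\sigma$. For small $\eta$, one of them, say $D$ with center $\xi^*$, satisfies $I_X(D,t-\sigma)\ge e^{-2\delta^2L}$. Put $Y=(\xi^*,t-\sigma)$.

Let $X'$ be another pinched point with $|t'-t|\le1/8$. Applying (4.2) to $X'$ and the same ball $D$, we find

$$\phi_{X'}(Y)\ge\phi_X(Y)-C\delta^2.$$

Write $\xi^*-x=(\xi',\xi_N)$. The gradient at $X$ of the map $X'\mapsto\phi_{X'}(Y)$ on $\mathbb R^{N-1}\times\mathbb R$ is

$$\Big(-\frac{\xi'}{4\sigma},\ \frac{8\sigma-|\xi'|^2-\xi_N^2}{8\sigma^2}\Big).$$

It vanishes only if $\xi^*$ is the center of $B_\sigma^+$ or $B_\sigma^-$. Since $\xi^*\in D_\sigma$, its length is at least $C^{-1}$. By Taylor's formula, there is a unit vector $\omega_X$ with

$$\omega_X\cdot(X'-X)\ge-C\delta^2-C|X'-X|^2,\tag{4.5}$$

where $|\cdot|$ is the Euclidean norm.

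*Step 4: counting.* Split the pinched points into a bounded number of classes. Each class has a small fixed diameter, and on it $|\omega_X-\omega|\le1/8$ for one unit vector $\omega$. Apply (4.5) in both directions. For points of one class with $|X'-X|\ge\delta$ we obtain

$$|\omega\cdot(X'-X)|\le\tfrac12|X'-X|.$$

Projection onto $\omega^\perp$ shows that a class is covered by $C\delta^{1-N}$ Euclidean balls of radius $\delta$. Each of these is covered by $C/\delta$ boxes of radius $\delta$ and duration $\delta^2$. $\square$

Since $\eta$ does not depend on $L$, iterating this lemma costs only a power of the initial frequency.

LEMMA 4.2. *For every $\varepsilon>0$ there are $\Lambda$ and $C$ such that, for $L\ge2$ and $\rho\le r_0\le(CL)^{-1}$,*

$$\mathcal N\big(\{X:F^*(X,r_0)\le L,\ F^*(X,\rho)>\Lambda\},\rho\big)\le L^Cr_0^{-N-1}\rho^{-N-\varepsilon}.$$

*Proof.* Choose a small $\delta$ with $2C_1\le\delta^{-\varepsilon}$, and take $\eta$ from Lemma 4.1. Put $\Lambda=\eta^{-4}$, and fix $k\ge1$ with $\delta^k\le\eta$. Let $r_j=\delta^jr_0$, and let $n$ be the last index with $r_n\ge\rho$.

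For $X$ in the set, round $F^*(X,r_j)$ up to a power $L_j$ of $1+\eta/2$. The sequence $L_0,\dots,L_n$ is nonincreasing, with values among $C\log L$ numbers in $[\Lambda,2L]$. There are at most $2^nL^C$ such sequences. We fix one and cover the points that produce it.

If $L_{j-k}=L_{j+k}$, these points are pinched at $(r_j,L_j)$. Indeed, $F\le L_j$ at all radii up to $r_{j-k}$. Also $F>L_j/(1+\eta/2)$ at some radius not exceeding $r_{j+k}$. By (3.6) and the smallness of $r_0\sqrt L$, we get $F\ge(1-\eta)L_j$ in between. This applies to all but $C\log L$ indices $j$.

Now cover successively by $(r_j,L_j)$-boxes, starting with $Cr_0^{-N-1}$ of them. A pinched step multiplies their number by at most $C_1\delta^{-N}$. Any other step multiplies it by at most $C\delta^{-N-1}(L_j/L_{j+1})^{(N-1)/2}$, and the product of these factors is at most $L^C$. Each final box is covered by $L^C$ balls of radius $\rho$. The claim follows from $(2C_1\delta^{-N})^n\le\rho^{-N-\varepsilon}$. $\square$

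**4.2. Bounded frequencies.** We fix $\Lambda\ge1$, and constants may now depend on it. Let $\mathcal P$ be the compact set of caloric polynomials $P(\xi,s)$ that are even in $\xi_N$, parabolically homogeneous of some degree $k\le2\Lambda$, and normalized by $\int P(\xi,-1)^2e^{-|\xi|^2/4}\,d\xi=1$. In the coordinates at $x$, put

$$w_{X,r}(\xi,s)=r^{N/2}\,w(r\xi,t+r^2s)/H(X,r).$$

We write $\|\cdot\|_*$ for the maximum norm on $\{|\xi|\le2,\ |s|\le2\}$.

LEMMA 4.3. *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Suppose that $4r_1\le r_2\le\eta$, and that on $[r_1,r_2]$ the function $F(X,\cdot)$ is at most $\Lambda$ and oscillates by at most $\eta$. Then a single $P\in\mathcal P$ satisfies $\|w_{X,r}-P\|_*\le\varepsilon$ for all $r\in[r_1,r_2/4]$.*

*Proof.* Consider any sequence of such configurations with $\eta\to0$, and any radii $r\in[r_1,r_2/4]$. By (3.5) and Lemma 3.2 at radius $4r$, we have $|w_{X,r}|\le Ce^{C|\xi|^2}$ for $-8\le s\le4$. The rescaled metrics tend to $I$, and the rescaled drifts tend to zero in $L^\infty(L^{2N})$. A subsequence therefore converges locally uniformly to an even caloric function $P$ on $\mathbb R^N\times(-8,4)$. We may assume that the frequencies converge to some $F_\infty$.

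Estimate (3.3) controls the tails of the integrals defining $H$. So (3.5) gives in the limit

$$\int P(\xi,-\theta^2)^2e^{-|\xi|^2/(4\theta^2)}\,d\xi=\theta^{4F_\infty-4},\qquad1\le\theta\le2.$$

Let $\mathcal G$ be the Euclidean heat kernel. The moments $\int P(\xi,-\theta^2)\,\partial^\alpha\mathcal G(\xi,\theta^2)\,d\xi$ do not depend on $\theta$. By Parseval's identity for Hermite polynomials, the left-hand side above is $\sum_kb_k\theta^{2k+N}$ with $b_k\ge0$. Such a sum is a pure power only if it has a single term. Thus $P$ agrees with an element of $\mathcal P$ for $-4\le s\le-1$. By Tychonoff's uniqueness theorem it does so for $-4\le s<4$.

Consequently each $w_{X,r}$ is within $o(1)$ of some $P_r\in\mathcal P$ as $\eta\to0$. By continuity in $r$, the degree $k$ of $P_r$ is independent of $r$. It remains to show that $P_r$ hardly moves. With a fixed cutoff $\chi$ in the chart, equal to one near the origin, put

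$$a(r)=\Big(\int\chi\,w(\xi,t-r^2)\,\partial^\alpha\mathcal G(\xi,r^2)\,d\xi\Big)_{|\alpha|=k}.$$

The same compactness argument shows that

$$r^{k+N/2}a(r)/H(X,r)=(-1)^k(\partial^\alpha P_r)_{|\alpha|=k}+o(1).$$

The vector $(\partial^\alpha P_r)_{|\alpha|=k}$ is bounded away from zero. Its direction determines $P_r\in\mathcal P$ continuously.

In the chart, with the Euclidean Laplacian $\Delta_0$, equation (2.3) reads

$$w_t-\Delta_0w=\operatorname{div}\big((g^{-1}-I)\nabla w\big)+\tilde W\cdot\nabla w,$$

where $|g^{-1}-I|\le C|\xi|$ and $\|\tilde W(t)\|_{L^{2N}}\le C$. The functions $\partial^\alpha\mathcal G(\xi,r^2)$ solve the adjoint heat equation. So only the right-hand side and the derivatives of $\chi$ contribute to $a'$. Hölder's inequality and (3.3) give

$$r|a'(r)|\le Cr^{1/2}\,r^{-k-N/2}H(X,r)\le Cr^{1/2}|a(r)|.$$

Hence $a/|a|$ varies by at most $C\eta^{1/2}$ on $[r_1,r_2/4]$. $\square$

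LEMMA 4.4. *There are $\kappa>0$ and $C$, depending on $\Lambda$, with the following property. Put*

$$Z_\rho=\Big\{X:\ |w(X)|\le\kappa\sup_{B(X,\rho)}|w|\Big\}.$$

*For $\rho\le r\le\kappa$ and every ball $B$ of radius $r$,*

$$\mathcal N\big(\{X\in Z_\rho\cap B:\ F^*(X,r)\le\Lambda\},\rho\big)\le C(r/\rho)^N.\tag{4.6}$$

*Proof. Step 1: two types of polynomials.* Let $\Pi=\{(\xi,s):\xi_N=0\}$. An even caloric polynomial is determined by its trace on $\Pi$, so the trace of $P\in\mathcal P$ is nonzero. The translations in $\Pi$ that preserve $P$ form a linear space invariant under parabolic dilations. This space either contains the time axis or is purely spatial.

We say that $P$ is of *type I* if the space contains $\mathcal V=e^\perp\times\mathbb R$ for a unit vector $e\in\mathbb R^{N-1}$. Then the trace is a multiple of $(e\cdot\xi)^k$, and $\mathcal V$ has parabolic dimension $N$. Otherwise $P$ is of *type II*, and $\mathcal V$ denotes the space itself, which has parabolic dimension at most $N-1$. In both cases let $\pi$ be the orthogonal projection onto $\mathcal V$.

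By compactness there is $\varepsilon_P\in(0,1)$ such that the following holds for $Y=(\xi,s)\in\Pi$, according to the type.

- (I) If $\|Y\|\le1$ and $|P(Y)|\le3\varepsilon_P$, then $|e\cdot\xi|\le10^{-3}$.
- (II) If $\frac18\le\|Y\|\le\frac12$, and $|P(\cdot+Y)-bP|\le3\varepsilon_P(1+b)$ on $B(0,1)$ for some $b>0$, then $\|\pi Y\|\ge\|Y\|/2$.

For (II), note that $P(\cdot+Y)=bP$ forces $b=1$, and hence $Y\in\mathcal V$.

Cover $\mathcal P$ by finitely many $\|\cdot\|_*$-balls with centers $P$ and radii $\varepsilon_P$. Take $\eta$ from Lemma 4.3 for the smallest of these radii. Finally, choose $\kappa$ small in terms of $\eta$ and this finite family.

*Step 2: induction.* We prove (4.6) with $\lambda\le\Lambda$ in place of $\Lambda$, increasing $\lambda$ in steps of $\eta/2$. For $\lambda<1$ the set is empty. Assume the claim for $\lambda-\eta/2$, and let $E$ be the set belonging to $\lambda$. For $X\in E$ put

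$$r_X=\inf\{r'\in[\rho,r]:F^*(X,r')>\lambda-\eta/2\},$$

with $r_X=r$ if there is no such radius. By (3.6), $F(X,\cdot)$ oscillates by at most $\eta$ on $[r_X,r]$. So some $P$ of the finite family satisfies

$$\|w_{X,r'}-P\|_*\le2\varepsilon_P\qquad\text{for }r_X\le r'\le r/4.\tag{4.7}$$

After splitting $E$ into boundedly many parts, we may assume that $P$ and the chart are the same for all points, and that $E$ has diameter at most $10^{-3}r$. The coordinates at different points of $E$ then differ by translations and linear maps $I+O(r)$. We use one of them to regard $E$ as a subset of $\Pi$.

The function $\varrho(X)=\inf_{Y\in E}(r_Y+\|X-Y\|)$ is 1-Lipschitz, and $\rho\le\varrho(X)\le r_X$ on $E$. By Vitali's lemma there are $X_i\in E$, with $\varrho_i=\varrho(X_i)$, such that the balls $B(X_i,\varrho_i/10)$ are disjoint and the balls $B(X_i,\varrho_i/2)$ cover $E$.

On $E\cap B(X_i,\varrho_i/2)$ we have $r_X\ge\varrho_i/2$. Thus either $\varrho_i<4\rho$, or $F^*(X,\varrho_i/4)\le\lambda-\eta/2$ there. In both cases this part of $E$ is covered by $C(\varrho_i/\rho)^N$ balls of radius $\rho$. It remains to show that

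$$\sum_i\varrho_i^N\le Cr^N.\tag{4.8}$$

For each $i$ choose $Y_i\in E$ with $r_{Y_i}+\|X_i-Y_i\|\le2\varrho_i$.

*Step 3: type I.* Let $i\ne j$ and $\ell=\|X_i-X_j\|$, so that $\ell\ge\max(\varrho_i,\varrho_j)/10$. Apply (4.7) at $Y_i$ with $r'=40\ell$. After rescaling, $B(X_i,\rho)$ and $B(X_j,\rho)$ lie in the unit ball. Since $X_i,X_j\in Z_\rho$, we have $|P|\le2\varepsilon_P+C\kappa\le3\varepsilon_P$ at both rescaled points.

By (I), $|e\cdot(x_i-x_j)|\le\ell/4$, and so $\|\pi(X_i-X_j)\|\ge\ell/2$. The balls of radius $\varrho_i/50$ about $\pi X_i$ in $\mathcal V$ are therefore disjoint. Comparing volumes gives (4.8).

*Step 4: type II.* Let $Y,Y'\in E$ with $\ell=\|Y-Y'\|\ge\max(r_Y,r_{Y'})$. Apply (4.7) at both points with $r'=4\ell$. The two rescaled functions agree up to a translation, a positive factor and a linear change of variables $I+O(r)$. By (II), $\|\pi(Y-Y')\|\ge\ell/3$.

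Hence, for $R\le4r$, the set $\{Y\in E:r_Y\le R\}$ is covered by $C(r/R)^{N-1}$ balls of radius $R$. The points $X_i$ with $R/4\le\varrho_i\le R/2$ lie within distance $R$ of that set and are $R/40$-separated. So there are at most $C(r/R)^{N-1}$ of them. Summing over dyadic $R$ gives (4.8). $\square$

**5. Main results.**

**5.1. Zero sets and observability.** Let $z\not\equiv0$ solve (1.4), and let $0<t_1\le t_2\le T$. We choose $L\ge2$ with

$$L>1/t_1,\qquad\|z(t_1-1/L)\|_\infty\le e^L\|z(t_2)\|_\infty.\tag{5.1}$$

By Lemma 2.2, every sufficiently large $L$ has this property.

THEOREM 5.1. *Assume (5.1), and let $0<\rho\le1/2$.*

(a) *With a constant $C_L$ depending only on $\Omega$, $T$, $\|V\|_\infty$ and $L$,*

$$\mathcal N\big(\{X\in\Gamma\times[t_1,t_2]:z(X)=0\},\rho\big)\le C_L\,\rho^{-N}.$$

(b) *For every $\varepsilon>0$ there is $C$, depending only on $\Omega$, $T$, $\|V\|_\infty$ and $\varepsilon$, such that*

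$$\mathcal N\big(\{X\in\Gamma\times[t_1,t_2]:|z(X)|\le\rho^{CL}\|z(t_2)\|_\infty\},\rho\big)\le L^C\rho^{-N-\varepsilon}.$$

*Proof.* Normalize $\|w(t_1-1/L)\|_\infty=1$. By the maximum principle, Lemma 3.3 applies for all $t\in[t_1,t_2]$, with $L+C$ in place of $L$. Thus $F^*(X,r_0)\le CL$ for $r_0=(C_2L)^{-1}$ and any sufficiently large $C_2$.

For (a), apply Lemma 4.4 with $\Lambda=CL$ on balls of radius $\min(r_0,\kappa)$. For larger $\rho$ the claim is trivial.

For (b), take $\Lambda$ from Lemma 4.2 and $\kappa$ from Lemma 4.4, and enlarge $C_2$ accordingly. If $\rho>r_0$, the trivial bound $C\rho^{-N-1}$ suffices. Otherwise, by Lemma 3.3, the set in (b) lies in $Z_\rho$ once $C$ is large.

Its points with $F^*(X,\rho)>\Lambda$ are covered by Lemma 4.2. To any other point assign the largest radius $r=2^j\rho\le r_0$ with $F^*(X,r)\le\Lambda$. The points with a given $r$ are covered by $L^Cr^{-N-\varepsilon}$ balls of radius $r$. This is trivial if $2r>r_0$, and otherwise it follows from Lemma 4.2 at radius $2r$. By Lemma 4.4, these points are covered by $L^Cr^{-\varepsilon}\rho^{-N}$ balls of radius $\rho$. Summing over $j$ proves (b). $\square$

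The polynomial factor in (b) is what allows observation from sets of measure zero.

THEOREM 5.2. *Let $\mathfrak m$ be a probability measure with compact support in $\Sigma$ such that $\mathfrak m(B(X,\rho))\le C_0\rho^s$ for all balls, where $s>N$. Then every solution of (1.4) satisfies*

$$\|z(T)\|_\infty\le C\int|z|\,d\mathfrak m,$$

*where $C$ depends only on $\Omega$, $T$, $\|V\|_\infty$, $s$ and $C_0$. In particular, for every Borel set $E\subset\Sigma$ of parabolic Hausdorff dimension larger than $N$,*

$$\|z(T)\|_\infty\le C_E\sup_E|z|.\tag{5.2}$$

*Proof.* By homogeneity, it suffices to bound $\|w(T)\|_\infty$ when $z\not\equiv0$ and $\int|z|\,d\mathfrak m\le1$. Let $\mathfrak m$ be supported in $\Gamma\times[t_0,T]$ with $t_0>0$. For an interval $I$ of length at most one, $\Gamma\times I$ is covered by $C|I|^{-(N-1)/2}$ balls of radius $|I|^{1/2}$. Hence

$$\mathfrak m(\Gamma\times I)\le C|I|^{1/2}.\tag{5.3}$$

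The function $\psi(t)=\log\|w(t)\|_\infty$ is continuous and nonincreasing. For large $k$ put

$$I_k=\{t\in[t_0,T]:2^k\le\psi(t)<2^{k+1}\},\qquad L=2^{3k/4}.$$

Divide $I_k$ into consecutive intervals $[t_1,t_2]$ of length $1/L$, the last one possibly shorter. Discard the first, the last, and all others with $\psi(t_1-1/L)-\psi(t_2)>L/2$. On $I_k$ the function $\psi$ drops by at most $L^{4/3}$. So at most $4L^{1/3}+2$ intervals are discarded, and by (5.3) they carry mass at most $CL^{-1/6}$.

The remaining intervals satisfy (5.1). Apply Theorem 5.1(b) with $\varepsilon=(s-N)/2$ and $\rho=L^{-b}$. For a large fixed $b$, the sublevel set in that theorem has mass at most $C_0L^C\rho^\varepsilon\le L^{-2}$.

On the rest of $\Gamma\times[t_1,t_2]$ we have, for large $k$,

$$|z|\ge C^{-1}\exp\big(L^{4/3}-CbL\log L\big)\ge L^2.$$

So the rest also has mass at most $L^{-2}$. There are at most $TL$ such intervals. Altogether,

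$$\mathfrak m(\Gamma\times I_k)\le CL^{-1/6}=C\,2^{-k/8}.$$

If $\psi(T)\ge2^{k_0}$, the sets $I_k$ with $k\ge k_0$ cover $[t_0,T]$. For large $k_0$ this gives $1\le C2^{-k_0/8}$, so $k_0$ is bounded.

A Borel set of dimension larger than $s$ has a compact subset that carries such a measure $\mathfrak m$. This is Frostman's lemma in complete separable metric spaces [12], and (5.2) follows. $\square$

For instance, (5.2) holds for $E=\omega\times(0,T)$ whenever $\omega\subset\Gamma$ is a Borel set of Hausdorff dimension larger than $N-2$. In the plane, any Cantor set of positive dimension will do.

**5.2. The control problem.** We return to (1.1)–(1.3) and the adjoint state $p$ of Theorem 2.1. Let $Z=\{X\in\Sigma:p(X)=0\}$, and let $Z(\rho)$ be its $\rho$-neighborhood in $\Sigma$.

THEOREM 5.3. *Let $\nu\ge0$, and suppose that $\bar y(T)\ne y_d$. Let $T'<T$ and $\Sigma'=\Gamma\times(0,T')$. There are $C,\kappa>0$, depending on the data and on $T'$, such that the following holds.*

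(i) *For $0<\rho,\varepsilon\le1/2$,*

$$|Z(\rho)\cap\Sigma'|\le C\rho,\qquad|\{|p|\le\varepsilon\}\cap\Sigma'|\le C\varepsilon^\kappa,\qquad|Z(\rho)|\le C\rho^\theta,$$

*where $\theta>0$ depends only on $\Omega$, $T$ and $\|\gamma\|_\infty$.*

(ii) *Up to null sets, $\{\bar u=0\}=\{\mu_1>0\}=\{p>0\}$. Moreover,*

$$\int_0^{T'}\operatorname{Per}_\Gamma\big(\{\bar u(t)=0\}\big)\,dt<\infty.$$

(iii) *If $\nu=0$, the optimal control is unique, and $\bar u=\chi_{\{p<0\}}(c+\gamma\bar y)$ a.e. on $\Sigma$. The optimal controls $u_\alpha$ for the control costs $\alpha>0$ satisfy*

$$\|u_\alpha-\bar u\|_{L^1(\Sigma')}\le C\alpha^{\kappa/(1+\kappa)}.$$

*Proof.* (i) By Theorem 2.1, $z(t)=p(T-t)$ is a nontrivial solution of (1.4). A ball of radius $\rho$ in $\Sigma$ has measure at most $C\rho^{N+1}$. So the first two bounds follow from parts (a) and (b) of Theorem 5.1, the latter with exponent $N+1/2$.

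Since $z$ is bounded, (5.1) holds with $t_2=T$ and $L=2/t_1$ for all small $t_1$. Hence $|Z(\rho)|\le C(t_1+\rho^2+t_1^{-C_3}\rho^{1/2})$, where $C_3$ is the constant of Theorem 5.1(b). Taking $t_1$ to be a small power of $\rho$ gives the third bound. In particular $|Z|=0$.

(ii) Where $p>0$ we have $\mu_1>0$, and $\mu_1>0$ implies $\bar u=0$. Where $p<0$, the equality $\bar u=0$ would give $\mu_2>0$, and then $\bar u=c+\gamma\bar y>0$. This proves the identities.

Let $\chi_\rho(x,t)=\min\big(1,\operatorname{dist}_\Gamma(x,\{p(t)\le0\})/\rho\big)$, with the geodesic distance on $\Gamma$. These functions converge to $\chi_{\{p>0\}}$. Their tangential gradients are bounded by $1/\rho$ and vanish a.e. outside $Z(\rho)$. By (i) these gradients are bounded in $L^1(\Sigma')$. Lower semicontinuity of the perimeter gives the claim.

(iii) The formula for $\bar u$ follows from (2.1) and $|Z|=0$. The terminal state $\bar y(T)$ is unique by strict convexity, and for $\nu=0$ it determines $p$. Thus every optimal state solves the same linear Robin problem, which proves uniqueness.

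Put $v=u_\alpha-\chi_{\{p<0\}}(c+\gamma y_\alpha)$. By (2.2), convexity, and the optimality of $u_\alpha$,

$$\int_\Sigma|p||v|=\ell(u_\alpha)-\ell(\bar u)\le\tfrac12\|y_\alpha(T)-y_d\|^2-\tfrac12\|\bar y(T)-y_d\|^2\le C\alpha.$$

Since $v$ is uniformly bounded, (i) gives $\|v\|_{L^1(\Sigma')}\le C(\alpha/\varepsilon+\varepsilon^\kappa)$. For small $\alpha$ we take $\varepsilon=\alpha^{1/(1+\kappa)}$.

The difference $y_\alpha-\bar y$ solves the Robin problem with coefficient $\gamma\chi_{\{p<0\}}$, boundary source $v$ and zero initial value. The dual of the $L^\infty$ estimate gives $\|y_\alpha-\bar y\|_{L^1(\Sigma')}\le C\|v\|_{L^1(\Sigma')}$. It remains to note that $u_\alpha-\bar u=v+\gamma\chi_{\{p<0\}}(y_\alpha-\bar y)$. $\square$

**5.3. Sharpness.** Let $\Omega$ and $V$ be arbitrary. Choose $z(0)\in C(\bar\Omega)$ equal to the tangential coordinate $\xi_1$ near a boundary point. For small times, $z$ changes sign on each of an open family of boundary segments in the $\xi_1$-direction. So the projection of its boundary zero set along $\xi_1$ contains an open subset of $\mathbb R^{N-2}\times\mathbb R$.

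The projection is Lipschitz. Hence the zero set has parabolic dimension at least $N$, and exactly $N$ by Theorem 5.1. Since $z(T)\ne0$, (5.2) fails for this set. Thus the number $N$ cannot be lowered in Theorem 5.1, and dimension $N$ is not sufficient in Theorem 5.2.

The same happens in the control problem with $\nu=0$. Take this function as $p(T)$ and solve the adjoint equation. Define $\bar u$ by the feedback in Theorem 5.3(iii), and set $y_d=\bar y(T)-p(T)$. By (2.2) and convexity, $\bar u$ is optimal. For $T'$ close to $T$, the first bound in Theorem 5.3(i) is then of the exact order.

**6. Conclusions.** We close with two comments on the scope of the results.

**6.1. Other state equations.** Theorems 5.1 and 5.2 use neither the sign of $V$ nor any continuity. They therefore also apply to the adjoint states of terminal control problems with a boundary condition $\partial_ny+b(y)=u$, provided that $b\in C^1$ and the state is bounded.

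**6.2. What is not proved.** For $\nu>0$, Theorem 5.3 describes the active set of $u\ge0$ only. The mixed constraint switches on the zero set of $p+\nu(c+\gamma\bar y)$, and this function does not solve (1.4) in general. For $\nu=0$ the two switching sets coincide.

The constant in Theorem 5.1(a) comes from a compactness argument, and we do not claim a finite perimeter up to $t=T$. Switching points can accumulate there already in one space dimension [8]. Finally, we make no claim about the convergence of the Newton method of [21] at $\nu=0$.
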